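\documentclass[conference, 10pt]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{The Finite Field Multi-Way Relay Channel with Correlated Sources: A Short Proof Without Balance Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the finite field multi-way relay channel, $L$ users exchange correlated messages through a relay that hears a noisy sum of their transmissions. Ong, Timo, and Johnson determined the achievable rates, in channel uses per source tuple, for sources with almost balanced conditional mutual information (ABCMI). We give a short, self-contained proof of their theorem that does not use the ABCMI condition. Their formula therefore holds for all finite-alphabet memoryless sources. As usual, the noises are independent and non-uniform, and the set of achievable rates is taken up to closure. The code consists of two random matrices, and the analysis uses only the law of large numbers, the union bound, and Fano's inequality.
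\end{abstract}

\section{Introduction}

We study the finite field multi-way relay channel (MWRC), in which each of $L$ users holds one component of a correlated source and wants all the others. The users reach one another only through a relay. The question is how many channel uses per source tuple they need.

Ong, Johnson, and Kellett~\cite{ojk} settled the case of independent messages. For three correlated sources, a cut-set lower bound was shown to be tight in several special cases~\cite{three1,three2}. Ong, Timo, and Johnson~\cite[Thm.~1]{otj} proved it tight for any number of users, provided that the sources have almost balanced conditional mutual information (ABCMI). This condition asks that certain multivariate mutual informations of the same order be nearly equal. Ong and Timo~\cite{ot} later recast the argument in terms of a linear system, gave a related balance condition, and listed general sources as an open problem.

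The proofs in~\cite{otj,ot} give each user a Slepian-Wolf rate and then invoke the capacity theorem of~\cite{ojk}, which rests on rate splitting. The $L$ rates must meet $2^L-2$ constraints. In~\cite{otj} these are checked by counting atoms of the {\em I}-measure, and this is where ABCMI is needed.

Our proof assigns no rates to individual users. Each user multiplies its message by its own random matrix, and all of these matrices have the same number of rows. The uplink adds the products, and \emph{the sum is a random linear hash of the whole source tuple}. The relay removes the noise from this hash and forwards it. Each user then tests the source tuples that are likely given its own message. This has three consequences:
(i) The {\em I}-measure, the Slepian-Wolf region, and the capacity theorem all drop out of the proof.
(ii) A single union bound covers all wrong tuples, whichever users' messages they get wrong.
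(iii) The ABCMI hypothesis disappears, so the problem posed in~\cite[Sec.~VI]{ot} is solved for finite-alphabet sources.

The ingredients are known. Linear hashing of correlated sources goes back to K\"orner and Marton~\cite{km} and Csisz\'ar~\cite{csiszar}. Ho et al.~\cite{ho} multicast correlated sources by adding independent random linear maps, and Ray et al.~\cite{ray} analyze random linear source and channel codes in finite field networks. Following a linear hash by a common linear channel code, so that the receiver decodes a sum, is the computation coding of Nazer and Gastpar~\cite{ng}. The relay's strategy and the block schedule are those of functional-decode-forward~\cite{ojk}. The users' decoding rule follows Tuncel~\cite{tuncel}, whose idea Timo et al.~\cite{timo} applied to correlated sources with an orthogonal uplink. The converse is a condensed form of the cut-set argument in~\cite[Appx.~A]{ot}. What we add is the observation that one hash of the whole tuple is the right function for the relay to decode. We know of no earlier proof of the formula for arbitrary sources.

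\section{Main Results}

\subsection{The Network Model}

The model is that of~\cite{otj}. Users are indexed by $i,j\in\{1,\dotsc,L\}$, where $L\geq2$. The relay is node $0$, and $\ell\in\{0,\dotsc,L\}$ indexes nodes. Logarithms are to base two, and bold letters denote sequences.

\subsubsection{Sources}
Let $W=(W_1,\dotsc,W_L)$ have any distribution on a finite product alphabet $\mathcal{W}$. The sequence $\bs{W}=(\bs{W}_1,\dotsc,\bs{W}_L)$ consists of $m$ independent copies of $W$, and user $i$ holds $\bs{W}_i$.

\subsubsection{Channel}
Inputs, outputs, and noises lie in a field $\mathcal{F}$ with $q$ elements. In each channel use,
\begin{align}
Y_0 &= X_1+\dotsb+X_L+N_0, \label{eq:up}\\
Y_i &= X_0+N_i, \qquad i=1,\dotsc,L. \label{eq:down}
\end{align}
Each noise is i.i.d.\ over time. The noises are independent of one another and of the sources, as is made explicit in~\cite{three2,ot}. As in~\cite{three2}, no noise is uniform on $\mathcal{F}$, so the denominators in~\eqref{eq:psi} below are positive.

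\subsubsection{Block Codes}
A code conveys $m$ source tuples in $n$ channel uses and may use feedback. The input $X_\ell[t]$ is a function of $Y_\ell[1],\dotsc,Y_\ell[t-1]$ and, if $\ell$ is a user, of $\bs{W}_\ell$. User $i$ estimates $\bs{W}$ from $(\bs{W}_i,\bs{Y}_i)$. We write $P_\text{e}$ for the probability that at least one estimate is wrong.

\subsubsection{Achievable Rate}
Call $\kappa$ \emph{exactly achievable} if there is a sequence of codes with $n/m=\kappa$, $m\to\infty$, and $P_\text{e}\to0$. Call $\kappa$ \emph{achievable} if it lies in the closure of the set of exactly achievable rates.

\subsection{Statement of Main Results}

Put $h_i\triangleq H(W|W_i)$ and $c_\ell\triangleq\log q-H(N_\ell)$, and define
\begin{equation}
\Psi\triangleq\max_i\frac{h_i}{\min\{c_0,c_i\}}
=\max_i\frac{H(W_{\{1,\dotsc,L\}\setminus\{i\}}|W_i)}{\log q-\max\{H(N_0),H(N_i)\}}. \label{eq:psi}
\end{equation}

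\begin{theorem}\label{thm:main}
In the model above, with any joint distribution of the sources, no $\kappa<\Psi$ is exactly achievable, and every rational $\kappa>\Psi$ is. Hence $\kappa$ is achievable if and only if $\kappa\geq\Psi$.
\end{theorem}

Restricting the sources to those with ABCMI gives~\cite[Thm.~1]{otj}.

\begin{remark}
The closure is not mentioned in~\cite{otj}, but it has to be understood there too; \cite{ot} accordingly works with the infimum of the rates. One reason is that $n/m$ is rational. Another is that even a rational $\Psi$ need not be exactly achievable. Take a noiseless binary channel, let $W_1$ have probabilities $(\frac12,\frac14,\frac14)$, and let the other sources be constant. All mutual informations vanish, so ABCMI holds, and $\Psi=3/2$. Each value of $\bs{W}_1$ has probability $2^{-m-B}$, where $B$ counts its symbols of probability $\frac14$. If $n=3m/2$, user~2 has at most $2^n$ possible estimates, and those with $B\geq m/2+2$ have total probability at most $\frac14$. So user~2 succeeds with probability at most $\Pr\{B\leq m/2+1\}+\frac14$. This tends to $\frac34$, because $B$ is binomial with parameters $m$ and $\frac12$.
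\end{remark}

\begin{remark}
The proof in~\cite{otj} also shows that separate source and channel coding attains $\Psi$ under ABCMI, by way of a result on Slepian-Wolf rates~\cite[Thm.~2]{otj}. We neither use nor reprove these two statements. Our users decode source and channel jointly.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Necessary Conditions}

\begin{lemma}\label{lem:converse}
If $\kappa$ is exactly achievable, then $h_i\leq\kappa c_\ell$ for every user $i$ and both $\ell\in\{0,i\}$.
\end{lemma}

\begin{IEEEproof}
Fix a code, a user $i$, and $\ell\in\{0,i\}$. Let $Z$ consist of $\bs{W}_i$ and all noise sequences other than $\bs{N}_\ell$. We make two observations.
\begin{itemize}
\item $(Z,\bs{Y}_\ell)$ determines user $i$'s estimate of $\bs{W}$. This is clear for $\ell=i$. For $\ell=0$, note that $\bs{Y}_0$ determines $\bs{X}_0$, and $\bs{Y}_i=\bs{X}_0+\bs{N}_i$.
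\item $(\bs{W},Z,\bs{Y}_\ell)$ determines $\bs{N}_\ell$, by induction on time. The sources and the noises before time $t$ determine all inputs at time $t$. Then \eqref{eq:up} or \eqref{eq:down} gives $N_\ell[t]$ from $Y_\ell[t]$.
\end{itemize}
Let $H_2$ be the binary entropy function. Independence, the chain rule with the second observation, and Fano's inequality with the first give, in turn,
\begin{align*}
mh_i+nH(N_\ell)&=H(\bs{W},\bs{N}_\ell|Z)\\
&\leq H(\bs{Y}_\ell|Z)+H(\bs{W}|Z,\bs{Y}_\ell)\\
&\leq n\log q+H_2(p)+pm\log|\mathcal{W}|,
\end{align*}
where $p\leq P_\text{e}$ is the error probability of user $i$. Divide by $m$ and let $P_\text{e}\to0$.
\end{IEEEproof}

\subsection{Sufficient Conditions}

We first let the uplink finish before the downlink starts. The two phases are overlapped in Section~\ref{sec:finish}.

\begin{lemma}\label{lem:block}
Let $\rho>\Psi$ be rational, and let $m\to\infty$ through values for which $n=\rho m$ is an integer. With $n$ uses of the uplink followed by $n$ uses of the downlink, the users can exchange $m$ source tuples with error probability tending to zero.
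\end{lemma}

\begin{IEEEproof}
Since $\rho>\Psi$, there is a $\delta>0$ such that
\begin{equation}
h_i+4\delta\leq\rho c_\ell\quad\text{for all $i$ and $\ell\in\{0,i\}$}. \label{eq:slack}
\end{equation}
Let $h=\max_ih_i$, and let $k$ be the least integer with $q^k\geq2^{m(h+2\delta)}$.

\subsubsection{Lists}
Define the lists of likely source tuples and likely noise sequences by
\begin{align*}
\mathcal{S}_i&\triangleq\big\{\bs{w}:\Pr\{\bs{W}=\bs{w}\,|\,\bs{W}_i\}\geq2^{-m(h_i+\delta)}\big\},\\
\mathcal{T}_\ell&\triangleq\big\{\bs{z}:\Pr\{\bs{N}_\ell=\bs{z}\}\geq2^{-nH(N_\ell)-m\delta}\big\}.
\end{align*}
User $i$ can compute $\mathcal{S}_i$ from its own message. Probabilities sum to one, so
\begin{equation}
|\mathcal{S}_i|\leq2^{m(h_i+\delta)},\qquad|\mathcal{T}_\ell|\,q^{-n}\leq2^{-m(\rho c_\ell-\delta)}. \label{eq:sizes}
\end{equation}
Let $E$ be the event that $\bs{W}\in\mathcal{S}_i$ for all $i$ and $\bs{N}_\ell\in\mathcal{T}_\ell$ for all $\ell$. By the weak law of large numbers, $\Pr(E)\to1$.

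\subsubsection{Code}
Label the letters of each source alphabet by distinct elements of $\mathcal{F}^d$, for a large enough fixed $d$. Then $\bs{W}_j$ is a column vector in $\mathcal{F}^{dm}$, and $\bs{W}$ is the stack of these $L$ vectors. Draw $k\times dm$ matrices $A_1,\dotsc,A_L$ and an $n\times k$ matrix $G$, with all entries independent and uniform on $\mathcal{F}$. Put $A=[A_1\;\dotsb\;A_L]$.
\begin{itemize}
\item User $j$ sends $GA_j\bs{W}_j$. By linearity, the relay receives $\bs{Y}_0=GA\bs{W}+\bs{N}_0$.
\item The relay finds the unique $\bs{v}\in\mathcal{F}^k$ with $\bs{Y}_0-G\bs{v}\in\mathcal{T}_0$, and sends $G\bs{v}$.
\item User $i$ outputs the unique $\bs{w}\in\mathcal{S}_i$ with $\bs{Y}_i-GA\bs{w}\in\mathcal{T}_i$.
\end{itemize}
A node that finds no solution, or more than one, uses a fixed default value.

\subsubsection{Error Probability}
Fix an outcome of the sources and noises that lies in $E$, so that only $A$ and $G$ are random. We use one fact: a uniformly random matrix maps a fixed nonzero vector to a uniformly random vector. To see this, condition on all columns except one whose coefficient is nonzero.

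At the relay, $\bs{v}=A\bs{W}$ passes the test. Any other $\bs{v}$ passes only if $\bs{N}_0+G(A\bs{W}-\bs{v})\in\mathcal{T}_0$. Given $A$, this has probability $|\mathcal{T}_0|q^{-n}$. By \eqref{eq:sizes} and \eqref{eq:slack}, the relay fails to find $A\bs{W}$ with probability at most
\begin{equation}
q^k|\mathcal{T}_0|q^{-n}\leq q\,2^{m(h+3\delta-\rho c_0)}\leq q\,2^{-m\delta}. \label{eq:relay}
\end{equation}

Whenever the relay succeeds, $\bs{Y}_i=GA\bs{W}+\bs{N}_i$. Then $\bs{w}=\bs{W}$ passes user $i$'s test, and any other $\bs{w}\in\mathcal{S}_i$ passes only if
\begin{equation}
\bs{N}_i+GA(\bs{W}-\bs{w})\in\mathcal{T}_i. \label{eq:false}
\end{equation}
We bound the probability of \eqref{eq:false} without conditioning on the relay's success. The vector $A(\bs{W}-\bs{w})$ is zero with probability $q^{-k}$. For each $A$ that makes it nonzero, \eqref{eq:false} has probability $|\mathcal{T}_i|q^{-n}$ over $G$. So \eqref{eq:false} holds for some $\bs{w}\in\mathcal{S}_i\setminus\{\bs{W}\}$ with probability at most
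\begin{align}
|\mathcal{S}_i|\big(q^{-k}+|\mathcal{T}_i|q^{-n}\big)&\leq2^{-m\delta}+2^{m(h_i+2\delta-\rho c_i)}\nonumber\\
&\leq2\cdot2^{-m\delta}. \label{eq:user}
\end{align}

By \eqref{eq:relay} and \eqref{eq:user}, the error probability averaged over $(A,G)$ is at most $1-\Pr(E)+(q+2L)2^{-m\delta}$, which tends to zero. For each $m$, some fixed pair $(A,G)$ does at least as well as the average.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main} (Necessary and Sufficient Conditions)}\label{sec:finish}

By Lemma~\ref{lem:converse}, every exactly achievable rate is at least $\Psi$.

Now let $\kappa>\Psi$ be rational. Fix an integer $J\geq1$ so large that $\rho=\kappa J/(J+1)>\Psi$. Apply the code of Lemma~\ref{lem:block} to $J$ blocks of $m$ source tuples, using $J+1$ slots of $n=\rho m$ channel uses. Block $b$ uses the uplink in slot $b$ and the downlink in slot $b+1$, and idle nodes send zero. This schedule is causal, and by \eqref{eq:up}--\eqref{eq:down} the two links do not interfere. The rate is $(J+1)n/(Jm)=\kappa$. The error probability is at most $J$ times that of one block, so it tends to zero as $m\to\infty$. Thus $\kappa$ is exactly achievable.

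Taking the closure gives the set $[\Psi,\infty)$. $\hfill\blacksquare$

\begin{remark}
A small example shows why rate assignment needs a condition on the sources, as was first seen in~\cite[Sec.~IV-C]{three2}. On a noiseless binary channel, let $W_1$ and $W_2=W_3$ be two independent fair bits. Then $\Psi=1$. The separate scheme of~\cite{otj} needs source-coding rates with $r_1\geq1$ and $r_2+r_3\geq1$, and also needs $\kappa\geq r_1+\max\{r_2,r_3\}$. Hence it needs $\kappa\geq3/2$, since it counts against user~3 the bits that user~2 sends, although user~3 already knows them. The lists $\mathcal{S}_i$ take all such knowledge into account.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ojk}
L.~Ong, S.~J. Johnson, and C.~M. Kellett, ``The capacity region of multiway relay channels over finite fields with full data exchange,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011. arXiv:1106.1969.

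\bibitem{three1}
L.~Ong, R.~Timo, G.~Lechner, S.~J. Johnson, and C.~M. Kellett, ``The finite field multi-way relay channel with correlated sources: The three-user case,'' in \emph{Proc. IEEE ISIT}, 2011. arXiv:1106.2886.

\bibitem{three2}
L.~Ong, G.~Lechner, S.~J. Johnson, and C.~M. Kellett, ``The three-user finite-field multi-way relay channel with correlated sources,'' arXiv:1201.1684.

\bibitem{otj}
L.~Ong, R.~Timo, and S.~J. Johnson, ``The finite field multi-way relay channel with correlated sources: Beyond three users,'' in \emph{Proc. IEEE ISIT}, 2012. arXiv:1205.5603.

\bibitem{ot}
L.~Ong and R.~Timo, ``A multiway relay channel with balanced sources,'' arXiv:1605.09493, 2016.

\bibitem{km}
J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{csiszar}
I.~Csisz\'ar, ``Linear codes for sources and source networks: Error exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.

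\bibitem{ho}
T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{ray}
S.~Ray, M.~Effros, M.~M\'edard, R.~Koetter, T.~Ho, D.~Karger, and J.~Abounadi, ``On separation, randomness and linearity for network codes over finite fields,'' arXiv:cs/0603022, 2006.

\bibitem{ng}
B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{tuncel}
E.~Tuncel, ``Slepian-Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{timo}
R.~Timo, G.~Lechner, L.~Ong, and S.~J. Johnson, ``Multi-way relay networks: Orthogonal uplink, source-channel separation and code design,'' arXiv:1210.0271.

\end{thebibliography}

\end{document}
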